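# The Sharp Exponent for DC Distances to Parametrized Objects

Claude

*Autonomous unpublished manuscript*

We address the problem of deciding which powers $d_S^p$ of the Euclidean distance to an object $S$ are differences of convex (DC) functions when the object is given by a parametrization, possibly a degenerate one. Let $k$ and $r$ be positive integers. If the boundary of a closed set $S\subset\mathbb R^d$ is covered by finitely many $C^r$ maps from $[0,1]^k$ into $S$, then $d_S^p$ is DC for every $p\ge\min\{2,1+k/r\}$. If it is covered by finitely many DC curves lying in $S$, then $d_S^p$ is DC for every $p\ge 3/2$. For $d\ge2$, neither bound can be lowered. The same thresholds hold for the objective used to locate such objects in the plane.

*Key words:* DC optimization; location of objects; distance function; Sard theorem; semialgebraic parametrization

*MSC2000 subject classification:* Primary: 26B25; secondary: 90C26, 90B85

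**1. Introduction.** When a facility is too large to be modeled as a point, its location is described by a rigid motion of a set $S$, and the cost of a location depends on the distances from the users to the moved set. Blanquero et al. [3] showed how to solve such problems globally once a DC decomposition of a power $d_S^p$ of the distance function is available.

The existence of this decomposition depends on both $S$ and $p$. For $p\ge2$ every set will do (Asplund [1], Blanquero et al. [3]). For $1\le p<2$, counterexamples are given in [3, §3]. For $p=1$, Pokorný and Zajíček [10] proved that the graph of a DC function of one variable has a DC distance function, and in [11] they characterized all planar sets with this property.

Complicated objects, however, are usually given by a parametrization. In [3, §4] it is proposed to evaluate $d_S$ from a DC parametrization of the boundary, but whether such a parametrization makes $d_S^p$ DC is not examined. The results on graphs do not settle the matter. A parametrization may stop, so even a $C^\infty$ curve can have infinitely many corners, and with several parameters the rank may drop on a complicated set. We have found no earlier treatment of the following question: *which powers of the distance are made DC by the smoothness of a parametrization alone?*

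In this paper we show that, for $C^r$ maps of $k$ parameters into $\mathbb R^d$, $d\ge2$, they are exactly the powers

$$p\ \ge\ \min\{2,\ 1+k/r\},$$

and that for DC curves they are exactly the powers $p\ge3/2$. In particular, every power $p>1$ of the distance to a $C^\infty$ image of a cube is DC, although the distance itself need not be.

The ratio $k/r$ is familiar from Sard's theorem. Yomdin [13] proved that it bounds the box dimension of the critical values of a real $C^r$ function on a $k$-cube, and Bates and Norton [2] described the sets of critical values for $k=1$. We follow Yomdin in replacing the map by polynomials on small cubes. A count of critical values is not enough here, because we must produce one convex function whose Hessian dominates that of $d_S^p$. Its construction is the main part of the paper.

The paper is organized in the following way. In §2 the problem is reduced to estimates at a single scale. The main results are stated in §3 and applied to the location model in §4. The decompositions are obtained in §5, and §6 contains the examples showing that the exponents are sharp.

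**2. DC functions: basic properties.** Compositions of DC maps between Euclidean spaces are DC (Hartman [8]). For any nonempty closed $S\subset\mathbb R^d$, the function $|x|^2-d_S^2(x)$ is convex [1]. Hence $d_S^p$ is DC for $p\ge2$.

We write $\|f\|_m$ for the $C^m$ norm and $D^2g(x)[v]$ for the second derivative of $g$ in the direction $v$. A $C^r$ map on a closed cube is the restriction of a $C^r$ map on a neighborhood. Paths are $C^2$ maps of a variable $s$ near $0$, and dots denote their derivatives at $s=0$. The letters $C$ and $c$ stand for positive constants that may change from line to line and never depend on the scale $\delta$.

Given $A\subset S$ and $\delta>0$, we say that a convex function $g$ *controls $A$ at scale $\delta$* if $f=g-d_S^2/\delta$ satisfies

$$\liminf_{s\to0}\frac{f(x+sv)+f(x-sv)-2f(x)}{s^2}\ge0\tag{1}$$

for every $v$ and every $x$ with $d_S(x)<\delta$ that has a nearest point of $S$ in $A$. Let $\kappa(A,\delta)$ be the infimum of the Lipschitz constants of such functions $g$. It suffices to define $g$ on an open convex set containing the $\delta$-neighborhood of $A$, since it then has a convex extension with the same Lipschitz constant.

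**Proposition 2.1.**

(i) *$\kappa$ is subadditive in $A$, is unchanged when $S$, $A$, and $\delta$ are transformed by a similarity, and does not increase when $S$ is enlarged.*

(ii) *A convex $g$ on $\mathbb R^d$ controls $\partial S$, or equivalently $S$, if and only if $g-\min\{d_S^2,\delta^2\}/\delta$ is convex.*

(iii) *Let $a$ be a nearest point to $x$, $|x-a|<\delta$, and let $g$ be $C^2$. Then (1) holds for $2g$ if some path $\pi$ in $S$ with $\pi(0)=a$ satisfies*

$$e(\pi):=\delta^{-1}|\dot\pi-v|^2+|\ddot\pi|\le D^2g(x)[v].$$

(iv) *If $A$ lies in a ball of radius $\delta$, then $\kappa(A,\delta)\le C$.*

*Proof.* Second differences of convex functions are nonnegative, which gives subadditivity. Similarity invariance follows by rescaling $g$. Enlarging $S$ lowers $d_S$ without changing it at the points to be tested. This proves (i).

A continuous function satisfying (1) for all $x,v$ is convex. Moreover, $\min\{d_S^2,\delta^2\}$ is maximal where $d_S\ge\delta$ and vanishes on the interior of $S$. This proves (ii).

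For (iii), we have $d_S^2(x+sv)\le|x+sv-\pi(s)|^2$, with equality at $s=0$, and the second derivative of the right side is at most $2\delta e(\pi)$. For (iv), use constant paths and $g=C(\delta^2+|x-a_0|^2)^{1/2}$, where $a_0$ is the center of the ball. □

**Proposition 2.2.** *Let $1<q<2$ and $\delta_j=\theta^j$ with $0<\theta<1$. If $\sum_{j\ge0}\delta_j^{q-1}\kappa(\partial S,\delta_j)<\infty$, then $d_S^p$ is DC for every $p\ge q$.*

*Proof.* We may assume $p<2$. Then

$$d_S^p=\frac{p(2-p)}2\int_0^\infty\min\{d_S^2,\delta^2\}\,\delta^{p-3}\,d\delta .\tag{2}$$

Let $g_j$ control $\partial S$ at scale $\delta_j$, with $g_j(0)=0$ and Lipschitz constant at most $\kappa(\partial S,\delta_j)+1$. For $\delta\le\delta_j$, the function $\delta_jg_j-\min\{d_S^2,\delta^2\}$ is the maximum of the convex functions $\delta_jg_j-\min\{d_S^2,\delta_j^2\}$ and $\delta_jg_j-\delta^2$. Likewise, $|x|^2-\min\{d_S^2,\delta^2\}$ is convex for every $\delta$. By hypothesis,

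$$G(x)=\frac p2|x|^2+\frac{p(2-p)}2\sum_{j\ge0}\delta_jg_j(x)\int_{\delta_{j+1}}^{\delta_j}\delta^{p-3}d\delta\tag{3}$$

is a finite convex function, and by (2) so is $G-d_S^p$. □

**3. Distance to a parametrized set.** The following is our main result. No assumption is made on the rank or the injectivity of the maps.

**Proposition 3.1.** *Let $k,r$ be positive integers and $p^*=\min\{2,1+k/r\}$.*

(i) *Let $S\subset\mathbb R^d$ be nonempty and closed, and let $\partial S$ be covered by the images of finitely many $C^r$ maps $[0,1]^k\to S$. Then $d_S^p$ is DC for every $p\ge p^*$.*

(ii) *If $d\ge2$, there is a $C^r$ map $[0,1]^k\to\mathbb R^d$ with image $S$ such that $d_S^p$ is not DC for any $p\in[1,p^*)$.*

By a *DC curve* we mean a map $[0,1]\to\mathbb R^d$ whose components are differences of Lipschitz convex functions. Equivalently, it is a Lipschitz map whose derivative has bounded variation.

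**Proposition 3.2.**

(i) *Let $S\subset\mathbb R^d$ be nonempty and closed, and let $\partial S$ be covered by finitely many DC curves lying in $S$. Then $d_S^p$ is DC for every $p\ge3/2$.*

(ii) *There is a planar region $S$, bounded by a Jordan curve with a $C^2$ (hence DC) parametrization, such that $d_S^p$ is not DC for any $p\in[1,3/2)$.*

The positive statements are proved in §5 and the negative ones in §6.

**4. The location model.** Let $a_1,\dots,a_n\in\mathbb R^2$ be attracting points and $a_{n+1},\dots,a_{n+m}$ repelling ones. The model of Blanquero et al. [3] seeks a translation $u$ and an angle $\alpha$ minimizing

$$F(u,\alpha)=h^+\big(d_S^p(f_1),\dots,d_S^p(f_n)\big)-h^-\big(d_S^p(f_{n+1}),\dots,d_S^p(f_{n+m})\big).$$

Here $h^\pm$ are gauges, $f_i=R_{-\alpha}a_i-u$, and $R_\alpha$ is the rotation of angle $\alpha$.

**Corollary 4.1.** *If $S\subset\mathbb R^2$ and $p$ are as in part (i) of Proposition 3.1 or 3.2, then $F$ is DC on $\mathbb R^3$ for all points and gauges. For the objects and exponents of part (ii), $F$ fails to be DC already for one attracting point and no repelling point.*

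*Proof.* The first claim follows by composition, since the $f_i$ are smooth and gauges are convex. For the second, take $h^+=|\cdot|$ and note that $F(u,0)=d_S^p(a_1-u)$. □

The decomposition (3) is built from the parametrization, but we make no claim about its numerical efficiency.

**5. Obtaining a DC decomposition for $d_S^p$.** By Propositions 2.1(i) and 2.2, it is enough to estimate $\kappa(A,\delta)$ when $A\subset S$ is the image of a single map.

**5.1. DC curve.** We begin with arcs that turn little. In the plane the next estimate is a quantitative form of the theorem in [10], from which we take the treatment of vertices.

**Proposition 5.1.** *Let $A\subset S$ be the graph of a 1-Lipschitz map $f$ from a compact interval to $\mathbb R^{d-1}$, where $f'$ has variation at most 1. Then $\kappa(A,\delta)\le C$, with $C$ independent of $f$.*

*Proof.* We may take $S=A$. Piecewise affine interpolants of $f$ satisfy the same hypotheses. By Proposition 2.1(ii) and the Arzelà–Ascoli theorem, we may therefore assume that $A$ is polygonal.

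Extend $f$ to $\mathbb R$ with its extreme slopes. Let $\mu$ be the variation measure of $f'$, and put $m(t)=\mu([t-2\delta,t+2\delta])/\delta$. Let $\bar f$ be the convolution of $f$ with a smooth probability density supported in $[-\delta,\delta]$ and bounded by $1/\delta$. Then $|\bar f-f|\le\delta$ and $|\bar f''|\le m$. For $x=(t,y)$ define

$$g_1(x)=\sqrt{\delta^2+|y-\bar f(t)|^2}+2\cdot5^{3/2}\int\sqrt{\delta^2+(t-\tau)^2}\,d\mu(\tau).$$

The last term has second derivative at least $2m(t)$. Hence, for $v=(v_1,v_2)\in\mathbb R\times\mathbb R^{d-1}$,

$$D^2g_1(x)[v]\ge\frac{\delta^2\,|v_2-\bar f'(t)v_1|^2}{(\delta^2+|y-\bar f(t)|^2)^{3/2}}+m(t)v_1^2 .$$

Suppose that $|x-a|<\delta$, where $a$ lies on an edge with slope $b$ and unit direction $w$. Then $|y-\bar f(t)|\le3\delta$ and $|b-\bar f'(t)|\le\delta m(t)\le1$. It follows that

$$\delta^{-1}\big(|v|^2-\langle v,w\rangle^2\big)\le\delta^{-1}|v_2-bv_1|^2\le C\,D^2g_1(x)[v].\tag{4}$$

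If $a$ is interior to the edge, Proposition 2.1(iii) applies to $Cg_1$ with the path $a+s\langle v,w\rangle w$.

Now let $a_j$ be a vertex with incoming and outgoing directions $w_j\ne w_{j+1}$, and put $\theta_j=|w_j-w_{j+1}|$, so that $\sum\theta_j\le1$. If $a_j$ is nearest to $x$, then $\langle x-a_j,w_j\rangle\ge0\ge\langle x-a_j,w_{j+1}\rangle$. Thus $|\langle x-a_j,w_j\rangle|\le\theta_j\delta$, and the convex function

$$g_2(x)=\sum_j\theta_j\sqrt{\theta_j^2\delta^2+\langle x-a_j,w_j\rangle^2}$$

satisfies $D^2g_2(x)[v]\ge c\,\delta^{-1}\langle v,w_j\rangle^2$. Together with (4), this allows us to use the constant path with $C(g_1+g_2)$. Both functions have bounded Lipschitz constants, and Proposition 2.1(iv) handles the two end points. □

We next split a DC curve into such arcs. Sums of square roots of lengths play a similar role in Duda and Zajíček [5].

*Proof of Proposition 3.2(i).* Let $\gamma$ be a DC curve with right derivative $w$. The function $\lambda(t)=t+\operatorname{Var}(w,[0,t])$ is strictly increasing, and $w=B\circ\lambda$ for a 1-Lipschitz map $B$ on $I_0=[0,\lambda(1))$.

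Consider the maximal half-open dyadic subintervals $I_n$, $n\ge1$, of $I_0$ with $10|I_n|\le\inf_{I_n}|B|$. They are disjoint and cover $\{B\ne0\}$. Unless $I_n=I_0$, maximality gives $b_n:=\sup_{I_n}|B|\le22|I_n|$. In either case $\sum b_n<\infty$.

The intervals $J_n=\lambda^{-1}(I_n)$ are disjoint, and $w$ vanishes on the rest of $[0,1)$. On $J_n$ the variation of $w$ is at most $\frac1{10}\inf_{J_n}|w|$. If $J_n$ is nondegenerate, then in suitable coordinates $\gamma(\overline{J_n})$ is a graph as in Proposition 5.1. Its length satisfies $\ell_n\le b_n|J_n|$, so the Cauchy–Schwarz inequality gives $\sum\sqrt{\ell_n}<\infty$.

Let $N$ be the number of arcs with $\ell_n>\delta$. The rest of the curve consists of at most $N+1$ pieces of total length $\sum_{\ell_n\le\delta}\ell_n$. It is therefore covered by $N+1+\delta^{-1}\sum_{\ell_n\le\delta}\ell_n$ balls of radius $\delta$. Thus

$$\kappa(\gamma([0,1]),\delta)\le C+C\sum_n\min\{1,\ell_n/\delta\}.$$

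Since $\sum_j2^{-j/2}\min\{1,2^j\ell\}\le C\sqrt\ell$, Proposition 2.2 applies with $q=3/2$. □

**5.2. Polynomial map.** From now on $T=[-1,1]^k$. To apply Proposition 2.1(iii), we must follow a line of $\mathbb R^d$ by a path in the parameter space. Let $R$ be a map into $\mathbb R^d$ and $g$ a $C^2$ convex function. We say that $g$ *lifts $R$ at $\xi_0$ with constant $\Lambda$* if every path $y$ with $y(0)=R(\xi_0)$ equals $R\circ\xi$ for some path $\xi$ in the domain of $R$ with $\xi(0)=\xi_0$ and

$$\delta\big(|\dot\xi|^2+|\ddot\xi|\big)\le D^2g(y(0))[\dot y]+\Lambda|\ddot y|.\tag{5}$$

This property is preserved when a $C^2$ convex function is added to $g$.

In this subsection $N$ denotes exponents that depend only on the dimensions. The next proof uses coordinates given by flows, in the manner of Nagel et al. [9].

**Proposition 5.2.** *Let $R:\mathbb R^n\to\mathbb R^d$ satisfy $DR=L\Sigma W$. Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ is constant with $\sigma_1\ge\dots\ge\sigma_d\ge\delta$, and $L$ is lower triangular with unit diagonal. Suppose that $\|L\|_2,\|W\|_2\le K$ and $\det(WW^{\top})(\xi_0)\ge1/K$, where $K\ge2$. Then there are $\rho\ge K^{-N}$ and a $K^N$-Lipschitz convex function that lifts $R$ with constant $K^N$ at every point of $B(\xi_0,\rho)$.*

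*Proof.* Complete $W$ to a square matrix by constant orthonormal rows spanning $\ker W(\xi_0)$. Near $\xi_0$, let $Z_1,\dots,Z_n$ be the columns of its inverse. Then $DR\,Z_a=\sigma_aL_a$ for $a\le d$, where $L_a$ is the $a$th column of $L$, and $DR\,Z_a=0$ for $a>d$.

Let $\Psi(\zeta)$ be the point reached from $\xi_0$ by following $Z_1$ for time $\zeta_1$, then $Z_2$ for time $\zeta_2$, and so on. For a suitable $\rho_1\in[K^{-N},1/2]$, the derivatives of $\Psi$ of orders one and two are bounded by $K^N$ on $[-2\rho_1,2\rho_1]^n$. By the inverse function theorem, $\Psi((-\rho_1,\rho_1)^n)$ contains a ball $B(\xi_0,\rho)$ with $\rho\ge K^{-N}$. Integration along the flows gives

$$R_i(\Psi(\zeta))=R_i(\xi_0)+\sigma_i\zeta_i+\sum_{a<i}\sigma_aF_{ia}(\zeta_1,\dots,\zeta_a),\tag{6}$$

where $F_{ia}=\int_0^{\zeta_a}L_{ia}(\Psi(\zeta_1,\dots,\zeta_{a-1},s,0,\dots,0))\,ds$.

Multiply $F_{ia}$ by a cutoff equal to 1 on $[-\rho_1,\rho_1]^a$ and supported in $[-2\rho_1,2\rho_1]^a$. Then $\|F_{ia}\|_2\le K^N$, and the right side of (6) defines a triangular $C^2$ diffeomorphism $X$ of $\mathbb R^d$.

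Given any path $y$, let $\zeta=X^{-1}(y)$. Put $\phi(t)=\sqrt{1+t^2}$ and $q_b=\sigma_b\phi''(\zeta_b)\dot\zeta_b^2$. Note that $\phi''\ge1/3$ on $[-1,1]$ and that $\sigma_a\le\sigma_b$ for $b\le a$. Differentiating $y=X(\zeta)$ and using the supports of the $F_{ia}$, we get

$$\sigma_i|\dot\zeta_i|\le|\dot y|+K^N\sum_{b<i}\sigma_b|\dot\zeta_b|,\qquad \sigma_i|\ddot\zeta_i|\le|\ddot y|+K^N\sum_{b<i}\big(\sigma_b|\ddot\zeta_b|+q_b\big).$$

By induction on $i$, there is $K_1\in[1,K^N]$ with

$$\sigma_i|\dot\zeta_i|\le K_1|\dot y|,\qquad\sigma_i|\ddot\zeta_i|\le K_1\Big(|\ddot y|+\sum_{b<i}q_b\Big).\tag{7}$$

Let $B=2dK_1$ and $g(x)=\sum_iB^{d-i}\sigma_i\,\phi\big((X^{-1}x)_i\big)$. By (7), $g$ is $K^N$-Lipschitz. Taking $y$ to be a line, we also find

$$D^2g(y(0))[\dot y]\ge\sum_bq_b\big(B^{d-b}-dK_1B^{d-b-1}\big)\ge\tfrac12\sum_bq_b .$$

So $g$ is convex. The inequality holds for every path, because $q_b$ depends only on $y(0)$ and $\dot y$.

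If $\zeta(0)\in[-1,1]^d$, this inequality, (7), and $\sigma_i\ge\delta$ give

$$\delta(|\dot\zeta|^2+|\ddot\zeta|)\le K^N\big(D^2g(y(0))[\dot y]+|\ddot y|\big).$$

Finally, write a given point of $B(\xi_0,\rho)$ as $\Psi(\zeta^0)$ with $\zeta^0\in(-\rho_1,\rho_1)^n$. The path $\xi=\Psi(X^{-1}(y),\zeta^0_{d+1},\dots,\zeta^0_n)$ satisfies (5) with $K^Ng$ in place of $g$ and $\Lambda=K^N$. □

To bring a polynomial into this form we use the algebraic lemma of Yomdin and Gromov (Gromov [7]; see Burguet [4] for a complete proof). The complexity of a semialgebraic set refers to the number and degrees of its defining polynomials, not to their coefficients.

**Proposition 5.3 (Yomdin–Gromov).** *A compact semialgebraic subset of $[-1,1]^m$ of dimension at most $k$ is the union of the images of finitely many continuous semialgebraic maps on $T$ that are $C^4$ in the interior. The number of maps, their complexity, and their $C^4$ norms are bounded in terms of $k$, $m$, and the complexity of the set.*

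**Proposition 5.4.** *Let $P:T\to\mathbb R^d$ be a polynomial map of degree at most $r$ with $|DP|\le M$. Let $\eta>0$ and $0<\delta\le1/2$. Then there is a $\Lambda$-Lipschitz convex function that lifts the map*

$$T\times\mathbb R^d\ni(t,z)\longmapsto P(t)+\delta z$$

*with constant $\Lambda$ at every $(t,z)$ with $|z|\le M$. Here $\Lambda=C\delta^{-\eta}$, and $C$ depends only on $k,d,r,M,\eta$.*

*Proof.* Put $\lambda=\delta^\beta$, where $\beta>0$ will be chosen at the end. "Bounded" will mean bounded in terms of $k,d,r,M,\beta$, and the stage $n$ of the induction below.

A *chart* is a semialgebraic $C^3$ map $\psi:\mathbb R^k\to T$ of bounded complexity and bounded $C^3$ norm. An example is $\psi_0(u)=(2u_i/(1+u_i^2))_i$, which maps $T$ onto $T$. For a chart $\psi$ let

$$V_\psi=\det\big(D(P\circ\psi)D(P\circ\psi)^\top+\delta^2I\big)^{1/2}\ge\delta^d,$$

and fix a bounded $V_0\ge1$ with $V_{\psi_0}\le V_0$. For each $n$ we construct:

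- a bounded number of pairs $(\psi,Z)$, where $\psi$ is a chart, $Z\subset T$ is semialgebraic of bounded complexity, and $V_\psi\le V_0\lambda^n$ on $Z$;
- a convex function that has the required properties, with $\Lambda=C\lambda^{-N}$, for all $t$ outside the sets $\psi(Z)$.

For $n=0$, take $(\psi_0,T)$ and the zero function.

Let $(\psi,Z)$ be a pair of stage $n$ and $Q=P\circ\psi$. At each $u\in Z$, apply the Cholesky factorization, always pivoting on the first largest diagonal entry. After a permutation of the coordinates of $\mathbb R^d$, it gives

$$DQ\,DQ^\top+\delta^2I=L\operatorname{diag}(\pi_1^2,\dots,\pi_d^2)L^\top,\qquad\pi_1\ge\dots\ge\pi_d\ge\delta,$$

where $L$ is unit lower triangular with entries in $[-1,1]$.

Round each $\pi_i$ up to the nearest number $\sigma_i$ of the form $\delta\lambda^{-j}$, $j=0,1,\dots$. Only a bounded number of values occur. So $Z$ splits into a bounded number of semialgebraic pieces, of bounded complexity, on which the permutation and $\Sigma=\operatorname{diag}(\sigma_i)$ are constant. On a nonempty piece, $W_0=\Sigma^{-1}L^{-1}DQ$ satisfies $W_0W_0^\top\le I$, and

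$$\det\Sigma\le V_0\lambda^{n-d}.\tag{8}$$

Apply Proposition 5.3 to the closure of the graph of $(L,W_0)$ over the piece. The resulting maps are $C^3$ up to the boundary of $T$, and we compose them with $\psi_0$. This yields a bounded number of semialgebraic maps $(\varphi,\hat L,\hat W)$ on $\mathbb R^k$, of bounded complexity and $C^3$ norm, such that the sets $\varphi(T)$ cover the piece. By continuity, $(DQ)\circ\varphi=\hat L\Sigma\hat W$ everywhere, and $\hat L$ is unit lower triangular.

For each of these maps, let $\tilde\psi=\psi\circ\varphi$ and $R(u,z)=P(\tilde\psi(u))+\delta z$. Then

$$DR=\hat L\Sigma W,\qquad W=\big[\,\hat WD\varphi,\ \ \delta\Sigma^{-1}\hat L^{-1}\big].$$

The norm $\|W\|_2$ is bounded, and $\det(WW^\top)^{1/2}=V_{\tilde\psi}/\det\Sigma$.

Pass the pair $(\tilde\psi,\tilde Z)$ to the next stage, where $\tilde Z=\{u\in T:V_{\tilde\psi}(u)\le V_0\lambda^{n+1}\}$. On $T\setminus\tilde Z$, (8) gives $\det(WW^\top)\ge\lambda^{2d+2}$. So Proposition 5.2 applies with $K=C\lambda^{-2d-2}$ at every point of $(T\setminus\tilde Z)\times\{|z|\le M\}$, and $C\lambda^{-N}$ of the resulting balls cover this set. A lift $(u,z)$ for $R$ gives the lift $(\tilde\psi(u),z)$ for the original map, at the cost of a bounded factor in (5). Adding bounded multiples of all these convex functions to the function of stage $n$ completes the step.

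After a number of stages depending only on $d$, $\beta$, and $V_0$, we have $V_0\lambda^n<\delta^d$, and all the sets $Z$ are empty. Since $N$ does not depend on $\beta$, we may take $\beta=\eta/N$. □

**Corollary 5.1.** *Let $Q$ be a cube of side $2h$, $h\le1$, and let $\gamma:Q\to S$ satisfy $\|\gamma\|_r\le M$, $r\ge2$. If $h^r\le\delta\le1/2$, then $\kappa(\gamma(Q),\delta)\le C\delta^{-\eta}$, where $C$ depends only on $k,d,r,M,\eta$.*

*Proof.* Rescale $Q$ to $T$. Taylor's formula gives $\gamma=P+E$, with $P$ polynomial, $|DP|\le C$, and $\|E\|_2\le C\delta$. If $|x-\gamma(t)|<\delta$, then $x=P(t)+\delta z$ with $|z|\le C$. Lift the line $x+sv$ to $\xi=(\tau,\omega)$ by Proposition 5.4. The path

$$\pi=\gamma(\tau)=x+sv+E(\tau)-\delta\omega$$

satisfies $e(\pi)\le C\delta(|\dot\xi|^2+|\ddot\xi|)\le C\,D^2g(x)[v]$. □

Dividing $T$ into cubes with $h^r\approx\delta$ now gives $\kappa(\gamma(T),\delta)\le C\delta^{-k/r-\eta}$. This already proves Proposition 3.1(i) for $p>p^*$. The next two subsections reach $p=p^*$.

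**5.3. Nondegenerate map.** Where the derivative is not small, different cubes can share one convex function. Throughout this subsection $r\ge3$, and constants depend only on $k,d,r,M,\eta$. For $1\le\nu\le\min\{k,d\}$, we write $t=(t',t'')$ and $x=(x',x'')$ with $t',x'\in\mathbb R^\nu$.

**Proposition 5.5.** *Let $\gamma(t)=(t',\Gamma(t))$ map $2T$ into $S$, with $\|\Gamma\|_r\le M$. Let $1/h\ge2$ be an integer, $h\le\mu\le1$, and $h^r\le\delta\le h^2$. Then $A=\{\gamma(t):t\in T,\ |D_{t''}\Gamma(t)|\le M\mu\}$ satisfies*

$$\kappa(A,\delta)\le C\delta^{-\eta}\mu h^{\nu-k-1}.$$

*Proof.* Divide $T$ into cubes $Q=t_Q+hT$, and keep those containing a point where $|D_{t''}\Gamma|\le M\mu$. Group them according to $b=t_Q''$. There are at most $h^{\nu-k}$ groups, so it suffices to control the image of one group with Lipschitz constant $C\delta^{-\eta}\mu/h$.

On the slab $U=\{x:x'\in(-2,2)^\nu\}$ put

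$$f(x')=\Gamma(x',b),\qquad\Theta(x)=(\mu x',\ x''-f(x')).$$

For a cube $Q$ of the group, write $\Theta\gamma(t_Q+ht)=P(t)+E(t)$, where $P$ is the Taylor polynomial of degree $r-1$ at $0$. The first $\nu$ components of $E$ vanish, and $\|E\|_2\le C\delta$. The remaining components of $P+E$ vanish for $t''=0$, their $t''$-derivatives are $O(\mu h)$, and their second derivatives are $O(h^2)$. Therefore

$$\|P-y_Q\|_2\le C\mu h,\qquad y_Q=(\mu t_Q',0).$$

Let $g_Q$ and $\Lambda=C\delta^{-\eta}\ge1$ be given by Proposition 5.4, with $g_Q(y_Q)=0$.

We first find the paths. Let $a=\gamma(t_Q+ht)$ with $t\in T$, let $|x-a|<\delta$, and put $y(s)=\Theta(x+sv)$. Then $y(0)=P(t)+\delta z$ with $|z|\le C$, and $|\ddot y|\le C|v'|^2$. Lift $y$ to $\xi=(\tau,\omega)$, and set

$$\tilde\tau=\tau+\frac{\delta}{\mu h}(\omega'-z',0),\qquad\pi=\gamma(t_Q+h\tilde\tau).$$

This correction makes the first $\nu$ components of $\Theta(\pi)-y$ constant. The remaining components are $\delta H(\xi)$, where $H$ consists of the last $d-\nu$ components of

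$$\delta^{-1}\big(P(\tilde\tau)-P(\tau)+E(\tilde\tau)\big)-\omega .$$

The first and second derivatives of $H$ at $\xi(0)$ are bounded. Indeed, at that point the derivatives of $P(\tilde\tau)-P(\tau)$ in $\tau$ alone vanish. Every other derivative carries a factor $\delta/(\mu h)\le1$, multiplied by a derivative of $P$, which is $O(\mu h)$.

Undoing $\Theta$, and writing $w=a'-x'$, we obtain

$$\pi(s)-(x+sv)=\big(w,\ \delta H(\xi(s))+f(x'+w+sv')-f(x'+sv')\big).$$

Since $|w|<\delta$, (5) gives

$$e(\pi)\le C\big(D^2g_Q(y(0))[\dot y]+\Lambda|v'|^2\big).\tag{9}$$

We now combine the functions $g_Q$. The points $y(0)$ above lie in the ball $B_Q$ of center $y_Q$ and radius $C_1\mu h$, for a constant $C_1$. The centers are $\mu h$-separated and lie in $\{y''=0\}$. Let $\chi_Q$ be a standard cutoff equal to 1 on $B_Q$ and supported in $2B_Q$. The supports have bounded overlap, and on them

$$|\nabla(\chi_Qg_Q)|\le C\Lambda,\qquad D^2(\chi_Qg_Q)\ge\chi_QD^2g_Q-\frac{C\Lambda}{\mu h}I.$$

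Hence, for a large constant $C$,

$$G(y)=\sum_Q\chi_Qg_Q+C\Lambda\Big(\frac{|y'|^2}{\mu h}+\sqrt{\mu^2h^2+|y''|^2}\Big)$$

is convex and satisfies $D^2G\ge D^2g_Q$ on $B_Q$. On $\Theta(U)$ we have $|\nabla_{y'}G|\le C\Lambda/h$ and $|\nabla_{y''}G|\le C\Lambda$.

The first $\nu$ components of $\ddot y$ vanish. So, for a large $C$, the function $g=G\circ\Theta+C\Lambda|x'|^2$ satisfies

$$D^2g(x)[v]\ge D^2G(y(0))[\dot y]+\Lambda|v'|^2$$

throughout $U$. It is thus convex on $U$, with Lipschitz constant at most $C\Lambda\mu/h$. By (9), $Cg$ controls the image of the group. □

**Proposition 5.6.** *There is $\varepsilon=\varepsilon(k,r)>0$ with the following property. Let $\gamma:2T\to S$ satisfy $\|\gamma-\gamma(0)\|_r\le M$ and $\max_{1\le j<r}|D^j\gamma(t)|\ge1/M$ for every $t\in T$. Then*

$$\kappa(\gamma(T),h^r)\le Ch^{\varepsilon-k}\qquad\text{for }h=1,\tfrac12,\tfrac14,\dots$$

*Proof.* By Proposition 2.1(iv), we may assume that $h$ is small. Put $\delta=h^r$, $\mu=h^{1/(6k)}$, and $\lambda=\mu^{1/(3k+3)}$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $D\gamma(t)$, with $\sigma_2=0$ if $\min\{k,d\}=1$. We divide $T$ into three sets.

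Consider first the set where $\sigma_1\le\lambda$. Each point of $T$ has a ball of fixed radius around it on which some entry $\phi$ of $D\gamma$ satisfies $|\partial_w^j\phi|\ge c$, for some direction $w$ and some $0\le j\le r-2$. For $j\ge1$, the standard sublevel estimate on lines parallel to $w$ shows that $\{|\phi|\le C\lambda\}$ has measure at most $C\lambda^{1/j}$ in this ball. For $j=0$, that set is empty. Hence $\{|D\gamma|\le C\lambda\}\cap T$ has measure at most $C\lambda^{1/r}$.

Since $h\le\lambda$, every grid cube of side $2h$ that meets $\{\sigma_1\le\lambda\}$ lies in this set. By Corollary 5.1, these cubes contribute at most $C\delta^{-\eta}\lambda^{1/r}h^{-k}$ to $\kappa$.

For the other two sets we change coordinates. Suppose that $\sigma_\nu(t_0)\ge\theta$, where $(\nu,\theta)$ is $(1,\lambda)$ or $(2,\mu)$. After rigid motions of both spaces, $t_0=0$, $\gamma(0)=0$, and $D\gamma(0)$ is diagonal with nonincreasing nonnegative entries. Let $\Phi(t)=(\gamma_1(t),\dots,\gamma_\nu(t),t'')$. This map has a local inverse on $B(0,c\theta^2)$, whose derivatives of order $j\le r$ are at most $C\theta^{1-2j}$. Consequently

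$$\tilde\gamma(t)=\theta^{-3}\gamma\big(\Phi^{-1}(\theta^3t)\big)=(t',\Gamma(t))$$

is defined on $2T$, with $|D\tilde\gamma(0)|\le C$ and bounded derivatives of orders $2$ to $r$. Thus $\|\Gamma\|_r\le C$.

The patch $\Phi^{-1}(\theta^3T)$ contains a ball of radius $c\theta^3$ around $t_0$. So $C\theta^{-3k}$ patches cover $\{\sigma_\nu\ge\theta\}$. After the dilation the scale is $\delta/\theta^3\in[h^r,h^2]$, as Proposition 5.5 requires.

On the set where $\sigma_2\ge\mu$, use Proposition 5.5 with $\nu=2$ and with $1$ in place of $\mu$. The contribution is at most

$$C\mu^{-3k}\delta^{-\eta}h^{1-k}=C\delta^{-\eta}h^{1/2}h^{-k}.$$

On the set where $\sigma_1\ge\lambda$ and $\sigma_2\le\mu$, take $\nu=1$. The $2\times2$ minors of $D\gamma$ are $O(\mu)$, so those of $D\tilde\gamma$ are $O(\mu/\lambda^2)$. The entries of $D_{t''}\Gamma$ are among the latter. Proposition 5.5, with $\mu/\lambda^2$ in place of $\mu$, bounds the contribution by

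$$C\lambda^{-3k-2}\mu\,\delta^{-\eta}h^{-k}=C\delta^{-\eta}\lambda h^{-k}.$$

In all three cases a fixed positive power of $h$ has been gained, and it remains to choose $\eta$ small. □

**5.4. Arbitrary $C^r$ map.** We now use a decomposition adapted to the size of the derivatives, of the kind used by Fefferman and Phong [6]. Constants may depend on $\gamma$.

*Proof of Proposition 3.1(i).* If $r\le k$, then $p^*=2$. If $(k,r)=(1,2)$, Proposition 3.2(i) applies. So let $r>k$ and $r\ge3$. Replacing each $t_i$ by $\sin^2\pi t_i$, we may assume that $\gamma$ is a periodic $C^r$ map from $\mathbb R^k$ into $S$. Define

$$H(t)=\max_{1\le j<r}|D^j\gamma(t)|^{1/(r-j)},\qquad\rho(t)=\inf_u\big(H(u)+|t-u|\big).$$

Taylor's formula gives $H(t)\le C(H(u)+|t-u|)$. Thus $\rho\le H\le C\rho$, and $\rho$ is 1-Lipschitz.

Consider the maximal dyadic cubes $Q\subset[0,1]^k$ whose side $\ell_Q$ satisfies $2\sqrt k\,\ell_Q\le\inf_Q\rho$. They have disjoint interiors, so $\sum\ell_Q^k\le1$. They cover the part of $[0,1]^k$ where $\rho>0$, and $D\gamma=0$ on the rest. On the doubled cube $2Q$ we have $\ell_Q\le\rho\le C\ell_Q$. It follows that the maps $\ell_Q^{-r}\gamma(t_Q+\ell_Qt/2)$, where $t_Q$ is the center of $Q$, satisfy the hypotheses of Proposition 5.6 with a common $M$.

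Let $h=2^{-j}$ and $\delta=h^r$. By similarity invariance,

$$\kappa(\gamma(Q),\delta)\le C(\ell_Q/h)^{k-\varepsilon}\qquad\text{if }\ell_Q\ge h.\tag{10}$$

Let $Z$ be the part of $[0,1]^k$ outside these large cubes. On $Z$ we have $\rho\le C_1h$ for a constant $C_1$. Take a maximal $\delta$-separated set $a_i=\gamma(t_i)$, $i=1,\dots,n$, with $t_i\in Z$. By Proposition 2.1(iv), $\kappa(\gamma(Z),\delta)\le Cn$.

Suppose that $n\ge2$. Move from $t_i$ along the segment toward another of the chosen points, and stop as soon as $|\gamma-a_i|=\delta$ or $\rho=2C_1h$. Let $\mathcal Q_i$ be the family of cubes met on the way.

Each $Q\in\mathcal Q_i$ has $\ell_Q\le2C_1h$, and $\operatorname{diam}\gamma(Q)\le C\ell_Q^r$. Hence $\gamma(Q)\subset B(a_i,C\delta)$. As the $a_i$ are $\delta$-separated, each cube belongs to a bounded number of families.

Moreover, $\sum_{Q\in\mathcal Q_i}\ell_Q^r\ge c\delta$. If we stopped because $|\gamma-a_i|=\delta$, this holds since each cube contributes at most $C\ell_Q^r$ to the length of the image and $D\gamma=0$ elsewhere. Otherwise, the final point lies in a cube with $\ell_Q\ge ch$. In all cases, therefore,

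$$n\le1+C\sum_{\ell_Q\le2C_1h}(\ell_Q/h)^r.$$

Combining this with (10), we get

$$\delta^{k/r}\kappa\big(\gamma([0,1]^k),\delta\big)\le Ch^k+C\sum_Q\ell_Q^k\min\big\{(\ell_Q/h)^{r-k},\,(h/\ell_Q)^{\varepsilon}\big\}.$$

The sum of the right side over $h=2^{-j}$ is at most $C+C\sum_Q\ell_Q^k<\infty$. Proposition 2.2, with $q=1+k/r$ and $\theta=2^{-r}$, completes the proof. □

**6. Examples.** Both examples are planar. They can be embedded in $\mathbb R^d$ for any $d\ge2$, since the restriction of a DC function to a plane is DC. They rest on the following variant of the argument in [3, §3].

**Proposition 6.1.** *Let $Y\subset\mathbb R$ be compact, and let its bounded complementary intervals have lengths $2\ell_n$. Suppose that $Y\times\{0\}\subset S\subset\{(y,z):d_Y(y)\le Cz\}$. If $d_S^p$ is DC, then $\sum\ell_n^{p-1}<\infty$.*

*Proof.* For $(y,z)\in S$ and $y_0\in\mathbb R$ we have $d_Y(y_0)\le|y_0-y|+Cz$. Hence $d_S(y_0,0)\ge c\,d_Y(y_0)$. Write $d_S^p(\cdot,0)=f_1-f_2$ with $f_1,f_2$ convex. This function vanishes at the ends of the $n$th interval and is at least $c\ell_n^p$ at its midpoint. So $f_2'$ increases by at least $c\ell_n^{p-1}$ across the interval. The total increase over a bounded set is finite. □

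**Example 6.1.** Given a summable positive sequence $(\ell_n)$, let $y_n=2\sum_{m\ge n}\ell_m$, $Y=\{0\}\cup\{y_n:n\ge1\}$, and

$$S=\{(y,z):0\le y\le y_1,\ d_Y(y)\le z\le y_1\}.$$

The boundary of $S$ is a Jordan curve made of three sides of a square and a row of teeth. Traverse each segment by a strictly monotone $C^\infty$ function that is flat at both ends. On each side of the $n$th tooth, use the same profile and spend time $h_n=1/(n\log^2(n+1))$. The total time is finite, and the $j$th derivative on that tooth is $O(\ell_n/h_n^j)$.

For $\ell_n=h_n^r/\log(n+1)$, the parametrization is $C^r$, and $\sum\ell_n^{p-1}=\infty$ for every $p<1+1/r$. With $r=2$, this proves Proposition 3.2(ii). For $\ell_n=2^{-n}$, the parametrization is $C^\infty$ and $d_S$ is not DC, although $d_S^p$ is DC for every $p>1$.

**Example 6.2.** We prove Proposition 3.1(ii) by a construction of Whitney's type [12]. We may assume $r\ge k$, because the example for $r=k$ also serves for smaller $r$.

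Start with $[0,1]^k$ as generation $0$. Divide each cube of generation $n-1$ into $2^k$ equal cells. In each cell take the concentric cube $Q$ of side $2^{-n-1}(1+1/(n+1))$. These are the cubes of generation $n$. Label the children of each cube by $j(Q)=0,\dots,2^k-1$.

Choose smooth functions $0\le\chi_Q\le1$, equal to 1 on $Q$ and supported in the interior of its cell, with $\|\chi_Q\|_r\le C(2^nn^2)^r$. Put $\rho_n=2^{-rn}n^{-2r-2}$ and

$$\gamma(t)=\Big(0,\sum_{n\ge1}\rho_n\Big)+\sum_{n\ge1}\rho_n\sum_{Q\text{ of generation }n}\chi_Q(t)\,\big(j(Q),-1\big).$$

The $n$th term has $C^r$ norm $O(n^{-2})$, so $\gamma$ is $C^r$. Let $S$ be its image, and let $Y=\{\sum_nj_n\rho_n:j_n\in\{0,\dots,2^k-1\}\}$.

The points that lie in cubes of all generations are mapped onto $Y\times\{0\}$. Any other point lies in a cube of some generation $n-1$ but in none of generation $n$. Its image $(y,z)$ satisfies

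$$y=\sum_{m<n}j_m\rho_m+\chi j_n\rho_n,\qquad z\ge(1-\chi)\rho_n,$$

for some labels $j_m$ and some $\chi\in[0,1]$. Thus $d_Y(y)\le2^kz$, and Proposition 6.1 applies.

Since $r\ge k$, for each $n$ the set $Y$ has $(2^k-1)2^{k(n-1)}$ complementary intervals of length

$$\rho_n-(2^k-1)\sum_{m>n}\rho_m\ \ge\ 2^{-rn}\big(n^{-2r-2}-(n+1)^{-2r-2}\big)\ \ge\ c\,2^{-rn}n^{-2r-3}.$$

The sum of the $(p-1)$th powers of these lengths diverges whenever $0\le r(p-1)<k$. Hence $d_S^p$ is not DC for any $p\in[1,1+k/r)$.
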